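# Reversible Mechanisms in Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Simon showed that every discrete Bayesian belief network (BBN) can be represented by simultaneous equations with independent errors. Each of their equations is built to be solved for one designated variable. We strengthen their theorem by constructing equations that are uniquely solvable for *every* variable they contain, with a separately prescribed conditional distribution in each direction. One system then represents the original network together with the networks that arise when interventions reverse its mechanisms. Conditional densities need no compatibility condition, and arbitrary distributions can be represented after the states of the variables are refined. We determine exactly when the equations can preserve null sets, when they can preserve measure, and when a countable or finite refinement of discrete variables suffices. The measure-preserving case extends Sudakov's continuous Birkhoff theorem from two variables to any number, although its finite analogue fails for three.

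## 1 INTRODUCTION

A law that relates the depth of water to its pressure does not say which of the two is the cause. In the account of Simon (1953), the direction appears only when the law is combined with other equations and with a choice of exogenous variables, and an intervention can reverse it. Recent frameworks for causal reasoning are built on this observation (Blom, van Diepen & Mooij, 2021; Mooij, 2026). They start from given equations and assume that these are uniquely solvable in the direction that the context demands.

Druzdzel and Simon (1993) connected this account with BBNs. Their representability theorem, on which their causal interpretation of BBNs rests, replaces each conditional probability table by an equation $y=g(x_1,\dots,x_n,\mathcal E)$. The extension to continuous variables, which they left open, follows from the standard randomization lemma for probability kernels (Kallenberg, 2002). Richardson, Peters and Halpern (2024) combine the theorem with its converse and extend the correspondence to directed hypergraphs. In all these representations, each equation has a designated output. When solved for a parent, it may have many solutions or none, so the model need not survive an intervention that reverses a mechanism.

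The known results suggest that reversibility is a severe restriction. Druzdzel and van Leijen (2001) found that a probability table can serve in the reverse direction only under a strong condition. For two finite variables, a reversible equation is a random permutation, so its table must be doubly stochastic, and this is sufficient (Birkhoff, 1946). The closest earlier result to ours is the continuous analogue due to Sudakov (1971, 1979): every doubly stochastic density on the unit square is a mixture of invertible measure-preserving maps. It covers a node with one parent. With two parents, permutations become Latin squares and Birkhoff's theorem fails. Latin squares are a vanishing fraction of the vertices of the corresponding polytope (Linial & Luria, 2014; Linial, Luria & Trakhtman, 2026).

We show that every BBN nevertheless has a reversible representation, after refining its states if necessary, and that its behavior under reversal can be chosen freely. For a mechanism with any number $k\ge2$ of variables, prescribe $k$ conditional densities or tables $p_i(x)=p_i(x_i\mid x_{-i})$, one for each variable given the others. The following conditions are necessary and sufficient for one reversible equation to produce all of them.

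| Variables | Requirement | Condition |
|---|---|---|
| continuous | original states | none |
| continuous | original states, null sets preserved | the sets $\{p_i>0\}$ agree a.e. |
| continuous | original states, measure preserved | the $p_i$ agree a.e. |
| finite | arbitrary refinement | none |
| finite | countable refinement | the sets $\{p_i>0\}$ agree |
| finite | finite refinement | the $p_i(x)/m_i(x_i)$ agree for some positive rational distributions $m_i$ |

For $k=2$, the third row is Sudakov's theorem. To our knowledge it is new for every $k\ge3$, and we know of no earlier version of the first two rows. Our proof does not use Sudakov's result.

Section 2 defines reversible equations and the contexts in which they operate. Section 3 proves the results for one mechanism and then for networks.

## 2 REVERSIBLE EQUATIONS MODELS

### 2.1 REVERSIBLE EQUATIONS

Let $x_1,\dots,x_k$, with $k\ge2$, take values in nonempty standard Borel spaces $X_1,\dots,X_k$. We write $x_{-i}$ for the tuple without $x_i$ and call it an *input* for direction $i$. The points with a given input form a *line* in that direction. A set is *Latin* if it meets every line exactly once, and *partial Latin* if it meets every line at most once.

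**Definition 1 (reversible equation)** *Let $f$ be a Borel function and let $\mathcal E$ be uniform on $[0,1]$. The equation $f(x_1,\dots,x_k,\mathcal E)=0$ is reversible if its solution set $R_e$ is Latin for every value $e$ of $\mathcal E$. Let $s_i(z,e)$ be its solution for $x_i$ at input $z$. The equation represents the probability kernels $K_1,\dots,K_k$ if $s_i(z,\mathcal E)$ has distribution $K_i(\cdot\mid z)$ for every $i$ and every $z$.*

A *random set* will mean a Borel subset of $\Omega\times\prod_iX_i$, where $\Omega$ is a standard Borel probability space. Any such probability is a Borel image of the uniform distribution, so a random Latin set defines a reversible equation.

Injective Borel images of Borel sets are Borel (Kechris, 1995, Theorem 15.1). Hence, for a random partial Latin set, the set of pairs $(\omega,z)$ whose line is met is Borel, and the meeting point is a Borel function of $(\omega,z)$. We use this without further mention.

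**Definition 2 (refinement)** *A refinement of $X_i$ is a standard Borel space $\tilde X_i$ with a Borel surjection $\rho_i:\tilde X_i\to X_i$. A reversible equation on the refined spaces represents $K_1,\dots,K_k$ through the refinement if $\rho_i(s_i(z,\mathcal E))$ has distribution $K_i(\cdot\mid\rho(z))$ for every $i$ and every refined input $z$. Here $\rho$ acts coordinatewise.*

Densities are taken with respect to nonzero, atomless, $\sigma$-finite measures $\lambda_i$ on $X_i$, such as Lebesgue measure on an interval or on $\mathbb R^d$. Their products are written $\lambda$ and $\lambda_{-i}$.

**Definition 3 (regularity)** *For each $e$, the correspondence $x_{-i}\mapsto x_{-j}$, $x\in R_e$, is a bijection between the inputs for two directions. The equation is measure-preserving if, for almost every $e$ and all $i,j$, this bijection carries $\lambda_{-i}$ to $\lambda_{-j}$. It is nonsingular if the image of $\lambda_{-i}$ is only required to have the same null sets as $\lambda_{-j}$.*

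Call the image of $\lambda_{-i}$ on $R_e$, under the map that completes an input to a solution, the $i$-th *lift*. The equation is measure-preserving exactly when its $k$ lifts are almost surely equal, and nonsingular exactly when they are almost surely equivalent.

### 2.2 CONTEXTS

A *specification* consists of finitely many variables and mechanisms. Each mechanism involves at least two variables and has one prescribed kernel for each of them, given its remaining variables.

**Definition 4 (context)** *A context selects some mechanisms and makes some variables exogenous, with independent distributions. It must be possible to list the selected mechanisms so that each contains exactly one variable that is neither exogenous nor contained in an earlier mechanism. The mechanism is said to determine that variable. Every variable must be exogenous or determined.*

These are the self-contained systems with an acyclic causal ordering (Druzdzel & Simon, 1993, Theorem 2). Each context defines a BBN. The parents of a determined variable are the other variables of its mechanism, and its conditional distribution is the kernel prescribed for that direction.

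Conversely, every BBN is a context of a specification. Take one mechanism for each non-root node with its parents, and choose the kernels in the other directions arbitrarily.

**Example:** The network $a\to b\to c$ has mechanisms on $\{a,b\}$ and $\{b,c\}$. Controlling $c$ instead of $a$ gives $a\leftarrow b\leftarrow c$. Controlling $b$ instead of $a$ gives $a\leftarrow b\to c$. We seek one pair of equations that produces all three networks. □

## 3 REVERSIBILITY IN BAYESIAN BELIEF NETWORKS

The argument has four steps. We construct a reversible equation with arbitrary kernels (Theorem 1), characterize the regular equations (Theorem 2), and find how much refinement finite variables need (Theorem 3). We then assemble the equations into a network (Theorem 4).

Let $C=\{0,1\}^{\mathbb N}$, let $\gamma$ be the fair-coin measure on $C$, and let $y|n$ be the first $n$ digits of $y$. We identify a finite word with the set of its extensions in $C$. Every standard Borel space is isomorphic to a Borel subset of $C$, and to $C$ itself if it is uncountable. If it carries an atomless probability, the isomorphism can take that probability to $\gamma$ (Kechris, 1995, Theorems 15.6 and 17.41). When densities are given, we may therefore assume that $X_i=C$ and that $\lambda_i$ is equivalent to $\gamma$.

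### 3.1 ARBITRARY KERNELS

The first theorem shows that the behavior of a mechanism in one direction places no restriction on its behavior in the others.

**Theorem 1 (reversible representability)** *Let $K_1,\dots,K_k$ be kernels, one for each direction.*

*(a) If they have densities, some reversible equation represents them.*

*(b) Suppose that every $K_i(\cdot\mid z)$ is atomless, and let $\pi_i$ be any probability on the inputs for direction $i$. Some reversible equation has $s_i(z,\mathcal E)\sim K_i(\cdot\mid z)$ for every $i$ and $\pi_i$-almost every $z$.*

*(c) Arbitrary kernels are represented by a reversible equation through a refinement. The refinement of $X_i$ can be chosen to depend on $X_i$ alone.*

We prove this by hiding the input in the digits of the output without changing the output's distribution. The device is random binning, as used in source coding (Slepian & Wolf, 1973) and steganography (Hopper, Langford & von Ahn, 2002).

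**Lemma 1 (coding)** *Let $K$ be a kernel from a standard Borel space $Z$ to $C$ with atomless values, and let $\pi$ be a probability on $Z$. There are a random map $\mathrm{enc}:Z\to C$ and a random partial map $\mathrm{dec}:C\to Z$, jointly Borel in their arguments and the randomness, such that:*

1. *for each $y$, almost surely $\mathrm{dec}(y)$ is undefined;*
2. *for each $z$, $\mathrm{enc}(z)\sim K(\cdot\mid z)$;*
3. *$\pi$-almost every $z$ is codable, meaning that $\mathrm{dec}(\mathrm{enc}(z))=z$ almost surely.*

*Moreover, $z$ is codable if $K(\cdot\mid z)\ll\gamma$, or if under $K(\cdot\mid z)$ the even-numbered digits are independent fair coins, independent of the odd-numbered digits.*

**Proof:** Regard $Z$ as a subset of $C$. Given integers $0=n_0<n_1<\cdots$, call a word $a$ of length $n_t$, with prefix $b$ of length $n_{t-1}$, *light* for $z$ if
$$K(a\mid z)\le 8^{-t}K(b\mid z).$$
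As there are no atoms, we can choose $n_t\ge n_{t-1}+6t$ so large that $y|n_t$ is light with probability at least $1-2^{-t}$ under $\pi(dz)K(dy\mid z)$. By the Borel–Cantelli lemma, $\pi$-almost every $z$ satisfies
$$y|n_t\text{ is light for all large }t,\quad\text{for }K(\cdot\mid z)\text{-almost every }y.\tag{1}$$
If $K(\cdot\mid z)\ll\gamma$, then $2^n$ times the probability of the word $y|n$ converges to a positive finite limit for $K(\cdot\mid z)$-almost every $y$. This gives (1). If the even-numbered digits are fair as stated, all words are light.

Give each word $a$ of length $n_t$ an independent uniform color $\chi(a)\in\{0,1\}^t$. Put $\mathrm{dec}(y)=z$ if $z\in Z$ and $\chi(y|n_t)=z|t$ for all large $t$. For fixed $y$, the color at level $t+1$ extends the color at level $t$ with probability $2^{-t}$. This proves property 1.

We generate $\mathrm{enc}(z)$ level by level. Given its prefix of length $n_{t-1}$, let $q(a)$ be the conditional probability under $K(\cdot\mid z)$ of each extension $a$ of length $n_t$. Set
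$$w(a)=\begin{cases}2^tq(a)\,\mathbf 1[\chi(a)=z|t]&\text{if $a$ is light},\\ q(a)&\text{otherwise,}\end{cases}\qquad W=\sum_aw(a).$$
The colors at level $t$ are independent of the earlier choices. Averaging over them gives $\mathbb Ew(a)=q(a)$, $\mathbb EW=1$, and
$$\operatorname{Var}W\le2^t\sum_{a\text{ light}}q(a)^2\le4^{-t}.$$

Select $a$ with probability $w(a)/\max(W,1)$, and declare a failure with the remaining probability. The mean $q'(a)$ of this selection probability is at most $q(a)$. After a failure, draw $a$ with probability proportional to $q(a)-q'(a)$. All these draws can be made with one fresh uniform variable per level, shared by all $z$. The extension then has distribution exactly $q$, which proves property 2.

A failure has probability $\mathbb E(1-W)_+\le2^{-t}$, so almost surely there are only finitely many. If (1) holds, all sufficiently late words are light and selected without failure. They therefore have color $z|t$, and $z$ is codable. □

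Now let $X_i=C$ and let all $K_i$ have atomless values. Apply Lemma 1 to the disjoint union of the $k$ input spaces, whose elements we write $(i,z)$. The next lemma uses the code to fill prescribed lines. It fills the rest by a Borel form of the familiar free completion of a partial quasigroup.

**Lemma 2 (completion)** *Let $B_i$ be Borel sets of inputs. Let $L$ be a random partial Latin set with $x_{-i}\notin B_i$ for all $x\in L$ and all $i$. On an enlarged probability space there is a random Latin set $R$ such that, for each fixed $i$ and $z$:*

1. *if $z\in B_i$ and $(i,z)$ is codable, the solution of $R$ at $z$ has distribution $K_i(\cdot\mid z)$;*
2. *almost surely, any point of $L$ on the line of $z$ belongs to $R$.*

**Proof:** Take the code independent of $L$, and call $y$ a *codeword* if $\mathrm{dec}(y)$ is defined. Let $L_0$ consist of the points of $L$ that have no codeword coordinate. For $i\ge1$, let $L_i$ consist of the points $x$ for which
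$$x_{-i}\in B_i,\qquad x_i=\mathrm{enc}(i,x_{-i}),\qquad \mathrm{dec}(x_i)=(i,x_{-i}),$$
and no coordinate other than $x_i$ is a codeword.

The union of these sets is partial Latin:

- Within $L_i$, $i\ge1$, each of $x_i$ and $x_{-i}$ determines the other. Distinct points thus differ in at least two coordinates.
- Points of $L_i$ and $L_j$, for distinct $i,j\ge1$, differ in coordinates $i$ and $j$.
- Points of $L_i$ and $L_0$ differ in coordinate $i$. They also differ in $x_{-i}$, which lies in $B_i$ for just one of them.

By Lemma 1, the union has the two required properties. It remains to complete it.

Choose disjoint $\gamma$-null copies $V_1,V_2,\dots$ of $C$ inside $C$, and Borel injections $\kappa_t:C^{k-1}\to V_t$. Let $U\sim\gamma$ be independent of everything else, and add sequences digitwise modulo 2. Delete all points with a coordinate in $\bigcup_t(V_t+U)$. A point chosen independently of $U$ almost surely survives, so both properties persist.

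At stage $t=1,2,\dots$, let $i\equiv t\pmod k$. Consider each line in direction $i$ that is still empty and whose input $z$ has no coordinate in $\bigcup_{r\ge t}(V_r+U)$. Add its point with $x_i=\kappa_t(z)+U$.

Two new points cannot share a line, because $\kappa_t$ is injective. A new point differs from every old point in coordinate $i$. They could therefore share only a line in direction $i$, and that line was empty. Every stage is thus partial Latin and Borel. An input has finitely many coordinates, so every line is eventually filled. Let $R$ be the union of the stages. □

**Proof of Theorem 1:** For (a) and (b), use Lemma 2 with $L$ empty and with $B_i$ containing all inputs. In (a), every input is codable. In (b), take $\pi$ to be the average of the $\pi_i$.

For (c), embed $X_i$ in $C$ and put $\tilde X_i=C$. Let $\rho_i(y)$ be the sequence of odd-numbered digits of $y$ if that sequence lies in $X_i$, and a fixed element of $X_i$ otherwise. Define the refined kernel at $z$ by drawing the odd-numbered digits from $K_i(\cdot\mid\rho(z))$ and the others as independent fair coins. Every input is codable, and Lemma 2 applies again. □

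### 3.2 REGULAR EQUATIONS

The equations just constructed use different parts of the solution set in different directions. Nonsingularity forbids this. The next theorem gives the exact constraint that results.

**Theorem 2 (regularity)** *Let $K_1,\dots,K_k$ have densities $p_1,\dots,p_k$, regarded as finite Borel functions on $\prod_iX_i$.*

*(a) A nonsingular reversible equation represents them if and only if the sets $\{p_i>0\}$ agree up to $\lambda$-null sets.*

*(b) A measure-preserving reversible equation represents them if and only if $p_1=\dots=p_k$ almost everywhere.*

The plan is to split a density into densities with the same line integrals, under each of which one coordinate is nearly determined by the others. Repeating this in all directions gives a martingale whose limit lies on a partial Latin set. The difficulty is that the set where a measurable density is positive need not contain any product set of positive measure. The first lemma fits a perturbation inside an irregular set while keeping its line integrals exactly zero.

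**Lemma 3 (perturbation)** *For every $k$, $N$ and $\varepsilon\in(0,1)$ there is $\eta\in(0,1)$ with the following property. Let $(Y,P)$ be a product of $k$ probability spaces $Y_l$. Let $u_l:Y_l\to\mathbb Z_N$ be uniformly distributed, and put $u(y)=\sum_lu_l(y_l)$. If $P(A)\ge1-\eta$, there are a set $G\subseteq A$ with $P(G)\ge1-\varepsilon$ and bounded measurable functions $D_\theta$, $\theta\in\mathbb Z_N$, such that:*

1. *$D_\theta=0$ outside $G$, and $\sum_\theta D_\theta=0$;*
2. *$D_\theta$ has integral zero along every line;*
3. *$|D_\theta-d_\theta|\le\varepsilon$ on $G$, where $d_\theta=N\,\mathbf 1[u=\theta]-1$.*

**Proof:** Put $\alpha=\varepsilon/(k8^kN)$ and $\eta=\alpha^{k+1}$. For $S\subseteq\{1,\dots,k\}$, let $a_S(y)$ be the integral of $\mathbf 1_{A^c}$ over the coordinates outside $S$. Define
$$G=\{y: a_S(y)\le\alpha^{k+1-|S|}\text{ for all }S\}.$$
The condition for the full set $S$ gives $G\subseteq A$, and the condition for the empty set always holds. By Markov's inequality,
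$$P(G^c)\le\sum_{S\ne\emptyset}\alpha^{|S|}\le2^k\alpha\le\varepsilon.$$

Fix $y\in G$ and resample its coordinate $l$. For $S\not\ni l$, the value $a_S$ is unchanged. The new value of $a_{S\cup\{l\}}$ has mean $a_S(y)$, so it exceeds $\alpha^{k-|S|}$ with probability at most $\alpha$. The point therefore leaves $G$ with probability at most $2^k\alpha$.

For $y,y'\in Y$, let $y^T$ agree with $y'$ on $T$ and with $y$ elsewhere. Put $H(y,y')=\prod_T\mathbf 1_G(y^T)$, where $T$ runs over all sets of coordinates. Resampling one coordinate at a time and then summing over $T$ gives
$$\int(1-H(y,y'))\,P(dy')\le k4^k\alpha\qquad(y\in G).\tag{2}$$
Define
$$D_\theta(y)=\int H(y,y')\sum_T(-1)^{|T|}d_\theta(y^T)\,P(dy').$$

Property 1 holds because $H=0$ for $y\notin G$ and $\sum_\theta d_\theta=0$. Exchanging $y_l$ and $y'_l$ preserves $H$ and changes the sign of the alternating sum, which gives property 2.

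Finally, $d_\theta$ has integral zero along every line. If $H$ were replaced by 1, only the term $T=\emptyset$ would survive, and the integral would be $d_\theta(y)$. The alternating sum is at most $2^kN$ in absolute value, so (2) gives property 3. □

**Lemma 4 (splitting)** *Let $g_1,\dots,g_J\ge0$ be integrable Borel functions on $(C^k,\gamma^k)$, and let $c_1,\dots,c_J>0$. Fix a direction $i$, an integer $n\ge1$ and $\delta>0$. There are finitely many families $(g_j^\theta)_{j\le J}$ of nonnegative Borel functions, and Borel maps $\varphi^\theta:C^{k-1}\to\{0,1\}^n$, such that:*

1. *the average of $g_j^\theta$ over $\theta$ is $g_j$;*
2. *$g_j^\theta$ and $g_j$ have the same integral along almost every line in each direction other than $i$;*
3. *$\sum_jc_jg_j^\theta$ and $\sum_jc_jg_j$ have the same integral along almost every line in direction $i$;*
4. *$\sum_jc_j\int g_j^\theta\,\mathbf 1[x_i|n\ne\varphi^\theta(x_{-i})]\,d\gamma^k\le\delta$ for every $\theta$.*

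**Proof:** Assume $i=k$. Regard the family as one function $g$ on $C^{k-1}\times Y_k$, where $Y_k=\{1,\dots,J\}\times C$. Integrate with respect to the measure $\tau$ that equals $c_j\gamma^k$ on the $j$-th copy of $C^k$. Let $M=\int g\,d\tau$; we may assume $M>0$. Choose $\varepsilon\in(0,1)$ with $7\varepsilon M\le\delta$, then $N=2^d\ge2^n/\varepsilon$, and then $\eta$ from Lemma 3.

Partition $C^{k-1}$ into cells $Q=Q_1\times\dots\times Q_{k-1}$ according to the first $m$ digits of each coordinate. Let $\bar g$ be obtained by averaging $g$ over each cell, with $(j,x_k)$ fixed. By martingale convergence, we can choose $m$ so that
$$\Delta=\int|g-\bar g|\,d\tau\le\varepsilon^2\eta M.$$
Put $A=\{g\ge(1-\varepsilon)\bar g\}$. Then $\int_{A^c}\bar g\,d\tau\le\Delta/\varepsilon$.

Let $M_Q$ be the common mass of $g$ and $\bar g$ on $Q\times Y_k$. If $M_Q>0$, then $P_Q=\bar g\tau/M_Q$ is a product probability on $Q_1\times\dots\times Q_{k-1}\times Y_k$. Call $Q$ *good* if $M_Q>0$ and $P_Q(A)\ge1-\eta$. The other cells have total mass at most $\Delta/(\varepsilon\eta)\le\varepsilon M$. Over them, put $g^\theta=g$ and let $\varphi^\theta$ be constant.

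Consider a good cell. For $l<k$, let $u_l$ be the number formed by digits $m+1,\dots,m+d$ of $x_l$. Order $Y_k$ lexicographically by $(x_k|n,j,x_k)$. Its marginal under $P_Q$ is atomless, so we can cut it into $N$ consecutive pieces of equal probability. Let $u_k$ number these pieces. At most $2^n$ of them are *mixed*, in the sense that $x_k|n$ is not constant on them.

Apply Lemma 3 and put
$$g^\theta=g+(1-\varepsilon)^2\,\bar g\,D_\theta .$$
This is nonnegative, because on $G$ we have $g\ge(1-\varepsilon)\bar g$ and $D_\theta\ge-1-\varepsilon$. Properties 1–3 follow from the first two properties in Lemma 3. Here we use that $\bar g$ is constant in $x_{-k}$ within the cell, and that integration over $Y_k$ includes the weighted sum over $j$.

Let $\varphi^\theta(x_{-k})$ be the value of $x_k|n$ on the piece numbered $\theta-u_1-\dots-u_{k-1}$, or a fixed word if that piece is mixed. This prediction can be wrong only if $u\ne\theta$ or $(j,x_k)$ lies in a mixed piece.

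On $G\cap\{u\ne\theta\}$ we have
$$g^\theta\le g-(1-\varepsilon)^3\bar g\le|g-\bar g|+3\varepsilon\bar g.$$
Outside $G$ we have $g^\theta\le|g-\bar g|+\bar g$, and $\bar g$ has mass at most $\varepsilon M_Q$ there. Over the mixed pieces, $g^\theta$, $g$ and $\bar g$ have the same mass, as integration over $Q$ shows. This mass is at most $2^nM_Q/N\le\varepsilon M_Q$.

Summing over all cells bounds the expression in property 4 by $\Delta+5\varepsilon M+\varepsilon M\le\delta$. □

**Proof of Theorem 2:** $\boxed{\Longrightarrow}$ The expectation of the $i$-th lift is $p_i\lambda$. Almost surely equal lifts have equal expectations. A Borel set is null for $p_i\lambda$ exactly when it is almost surely null for the $i$-th lift. Almost surely equivalent lifts therefore have equivalent expectations.

$\boxed{\Longleftarrow}$ *Step 1: decomposition.* We first write
$$p_i\lambda=\sum_{j\ge1}c_{ij}\,g_j\gamma^k\qquad(i=1,\dots,k),\tag{3}$$
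with integrable $g_j\ge0$ and constants $c_{ij}>0$, all equal to 1 in case (b).

Partition $\bigcap_i\{p_i>0\}$ into countably many Borel sets of finite $\lambda$-measure, on each of which all $p_i$ lie in some interval $[1/r,r]$. In case (b), restrict $p_1\,d\lambda/d\gamma^k$ to these sets. In case (a), on each such set put
$$\beta=\frac1{kr^2},\qquad a_l=p_l-\frac{\beta}{1+k\beta}\sum_hp_h\ \ge0.$$
Then $p_i=\sum_l(\mathbf 1[i=l]+\beta)a_l$ on that set. The restrictions of the functions $a_l\,d\lambda/d\gamma^k$ give (3).

*Step 2: a martingale.* Put $g_j^{(0)}=g_j$. At stage $t\ge1$, let $i_t\equiv t\pmod k$. Apply Lemma 4 to $g_1^{(t-1)},\dots,g_t^{(t-1)}$ in direction $i_t$, with weights $c_{i_tj}$, with $n=t$, and with $\delta=2^{-t}\min_{j\le t}c_{i_tj}$. Choose $\theta$ uniformly, and call the resulting functions $g_j^{(t)}$ and $\varphi_t$. Leave the functions with $j>t$ unchanged.

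The probability space is the set of branches of a finitely branching tree. Let $\mathcal F_t$ be the finite $\sigma$-field generated by the first $t$ choices.

Since $k\ge2$, property 2 of Lemma 4 keeps the total mass of each $g_j^{(t)}$ constant. For each clopen set $F$, the integrals $\int_Fg_j^{(t)}d\gamma^k$ thus form a bounded martingale. There are countably many clopen sets, so almost surely all these martingales converge. By compactness of $C^k$, their finitely additive limits extend to finite Borel measures $\mu_j$. We have
$$\mathbb E[\mu_j(F)\mid\mathcal F_t]=\int_Fg_j^{(t)}\,d\gamma^k\tag{4}$$
for clopen $F$. On each atom of $\mathcal F_t$ both sides are finite measures in $F$, so (4) holds for every Borel set $F$.

*Step 3: the limit lies on a partial Latin set.* Define
$$L=\{x:\ x_{i_t}|t=\varphi_t(x_{-i_t})\text{ for all large }t\}.$$
If two points of $L$ share a line in direction $i$, their $i$-th coordinates have the same first $t$ digits for infinitely many $t$, so the points are equal. Hence $L$ is partial Latin.

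The map $\varphi_t$ is fixed on each atom of $\mathcal F_t$. Equation (4) and property 4 of Lemma 4 therefore give
$$\mathbb E\,\mu_j\{x:x_{i_t}|t\ne\varphi_t(x_{-i_t})\}\le2^{-t}\qquad(t\ge j).$$
By the Borel–Cantelli lemma, almost surely every $\mu_j$ is concentrated on $L$.

*Step 4: the lifts.* Put $\nu_i=\sum_jc_{ij}\mu_j$. These measures are equivalent because all $c_{ij}$ are positive, and they are equal in case (b). By (3) and (4), $\mathbb E\nu_i=p_i\lambda$.

Every stage preserves the line integrals of $\sum_jc_{ij}g_j^{(t)}$ in direction $i$. For a Borel set $F$ of inputs with $\lambda_{-i}(F)<\infty$, it follows that
$$\mathbb E[\nu_i\{x:x_{-i}\in F\}\mid\mathcal F_t]=\lambda_{-i}(F)\qquad\text{for all }t.$$
Letting $t\to\infty$ shows that $\nu_i\{x:x_{-i}\in F\}=\lambda_{-i}(F)$ almost surely. Apply this to a countable generating $\pi$-system of sets of finite measure that covers the input space. Almost surely, the projection of $\nu_i$ is $\lambda_{-i}$. Since $\nu_i$ is concentrated on $L$, almost every line in direction $i$ meets $L$, and $\nu_i$ is the lift of $\lambda_{-i}$ to $L$.

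*Step 5: exceptional inputs.* By Fubini's theorem and $\mathbb E\nu_i=p_i\lambda$, there are Borel null sets $B_i$ with the following property. For $z\notin B_i$, the line of $z$ almost surely meets $L$, and coordinate $i$ of the meeting point has distribution $K_i(\cdot\mid z)$.

Enlarge each $B_i$ by adding the inputs on whose line the set $\bigcup_h\{x:x_{-h}\in B_h\}$ has positive $\lambda_i$-measure. By Fubini's theorem this adds a null set. Repeat countably many times and take unions. Now, for $z\notin B_i$, almost every point on the line of $z$ has $x_{-h}\notin B_h$ for all $h$.

Delete from $L$ all points with $x_{-h}\in B_h$ for some $h$. For each $z\notin B_i$, the meeting point almost surely survives, because $K_i(\cdot\mid z)\ll\lambda_i$. All inputs are codable, so Lemma 2 gives a random Latin set $R$ with the required distribution at every input.

By property 2 of Lemma 2 and Fubini's theorem, almost surely $R$ and $L$ have the same point on almost every line. The lifts of $R$ are therefore $\nu_1,\dots,\nu_k$. □

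**Example:** Let $y$ given $x_1,x_2$ be normal with mean $x_1^2+x_2^2$ and variance 1. The usual additive equation typically has two solutions for $x_1$ or none. By Theorem 2, the same conditional distribution is produced by a nonsingular equation with exactly one solution for each of the three variables. The distributions of $x_1$ and $x_2$ under reversal can have any positive conditional densities. □

### 3.3 FINITE VARIABLES

Theorem 1(c) represents arbitrary probability tables by using uncountably many refined states. Smaller refinements exist under conditions parallel to those of Theorem 2.

The construction in part (b) below is a form of the block spreading used in design theory by Wilson and by Blanchard (1995). For three variables, a closely related result is the theorem of Hilton (1980) on outline Latin squares.

**Theorem 3 (refinement)** *Let the $X_i$ be finite and let $p_1,\dots,p_k$ be conditional probability tables.*

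*(a) A reversible equation represents them through a countable refinement if and only if the sets $\{p_i>0\}$ agree. One can then take $\tilde X_i=X_i\times\mathbb N$.*

*(b) A reversible equation represents them through a finite refinement if and only if there are positive rational probability distributions $m_i$ on $X_i$ such that $p_i(x)/m_i(x_i)$ does not depend on $i$.*

**Proof:** $\boxed{\Longrightarrow}$ Let $r(y)$ be the probability that the refined point $y$ solves the equation. For a countable refinement, $p_i(x)>0$ exactly when $r(y)>0$ for some $y$ with $\rho(y)=x$. This condition does not involve $i$.

For a finite refinement, reversibility forces all $\tilde X_i$ to have the same size $n$. Put $m_i(a)=|\rho_i^{-1}(a)|/n$. Summing first in direction $i$ gives
$$\sum_{\rho(y)=x}r(y)=p_i(x)\,n^{k-1}\prod_{j\ne i}m_j(x_j).$$
The left side does not depend on $i$, so neither does $p_i(x)/m_i(x_i)$.

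$\boxed{\Longleftarrow}$ (a) Call the two components of a state in $X_i\times\mathbb N$ its *value* and its *label*. Enumerate all refined lines as $\ell_1,\ell_2,\dots$, and let $\delta$ be the least positive entry of the tables. Choose disjoint finite sets $\Lambda_t\subset\mathbb N$ such that $|\Lambda_t|\ge2^t/\delta$ and $\Lambda_t$ avoids all labels in the inputs of $\ell_1,\dots,\ell_t$.

At step $t$, if $\ell_t$ is empty, we add a point on it. Its new label is uniform in $\Lambda_t$. That label occurs in no earlier point, so the set remains partial Latin. We choose the new value as follows, maintaining that the values of every added point lie in the common support of the tables.

Let $\ell_t$ have direction $i$ and input $z$. Let $a(v)$ be the unconditional probability that, before step $t$, it already contains a point whose $i$-th value is $v$. The point added at an earlier step $s$ can lie on $\ell_t$ only if its new label equals one specified label of $z$. Hence
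$$\sum_va(v)\le\sum_{s<t}|\Lambda_s|^{-1}<\delta.$$
Also $a(v)=0$ whenever $p_i(v\mid\rho(z))=0$. Thus $a(v)\le p_i(v\mid\rho(z))$ for all $v$. Draw the new value with probability proportional to $p_i(v\mid\rho(z))-a(v)$. The value on $\ell_t$ then has exactly the prescribed distribution. After all steps, the set is Latin.

(b) Let $q$ be a common denominator of the $m_i$. Split each state $a\in X_i$ into $qm_i(a)$ states, so that each variable has $q$ states. For a point $y$ over $x$, put $T(y)=p_i(x)/(qm_i(x_i))$, which does not depend on $i$. Every line sum of $T$ is 1, and it suffices to represent the tables $T,\dots,T$ through a further refinement.

The nonnegative arrays with all line sums 1 form a rational polytope. The error variable can select one of its vertices at random so that their mean is $T$. We may therefore assume that $NT$ is integral, where $N$ is any common denominator of the vertices.

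For every line in direction $j$, choose a bijection $(y,b)\mapsto a_j(y,b)$ onto $\mathbb Z_N$ from the pairs with $y$ on that line and $1\le b\le NT(y)$. Give variable $i$ the additional components $h_{ij}\in\mathbb Z_N$, $j\ne i$. Let $e_1,\dots,e_k$ be independent and uniform on $\mathbb Z_N$. Declare a refined point a solution if, for some $b$ with $1\le b\le NT(y)$,
$$e_j+\sum_{l\ne j}h_{lj}=a_j(y,b)\qquad(j=1,\dots,k).$$
Suppose that all variables except the $i$-th are given. The condition for $j=i$ determines $(y_i,b)$, and each remaining condition determines one $h_{ij}$. The equation is thus reversible. Since $e_i$ is uniform, $y_i$ has the distribution given by $T$. □

**Example:** Druzdzel and Simon illustrate their theorem with $\Pr(Y\mid X)=0.7$ and $\Pr(Y\mid\overline X)=0.2$. This table is not doubly stochastic, so no reversible equation on two states produces it.

Prescribe the reverse table $\Pr(X\mid Y)=0.7$, $\Pr(X\mid\overline Y)=0.2$. Condition (b) holds with $m_1=m_2=(0.4,0.6)$, and by Birkhoff's theorem five states per variable suffice. If the reverse table is instead uniform, the two tables have different odds ratios. Condition (b) then fails, but a countable refinement exists. If the reverse table contains a zero, the refinement must be uncountable. □

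### 3.4 NETWORKS

A *reversible model* of a specification has one reversible equation for each mechanism. Its errors are independent of each other and of the exogenous variables. It *represents a context* if the solution in that context has the joint distribution of the corresponding BBN.

For a model with refined variables, we require this of the images under $\rho$, whatever independent refined distributions with the prescribed images are given to the exogenous variables. Each variable has one refinement, shared by all its mechanisms.

**Theorem 4 (reversibility in BBNs)** *Every specification has a reversible model, with refined variables, that represents all its contexts. In each context, the solution is unique for all values of the errors and exogenous variables. Moreover:*

*(a) If the kernels have densities, no refinement is needed. The equations can then all be nonsingular, or all be measure-preserving, if and only if every mechanism satisfies the corresponding condition of Theorem 2.*

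*(b) If the kernels have atomless values, any given countable family of contexts can be represented without refinement.*

*(c) If the variables are finite, a countable refinement suffices if and only if every mechanism satisfies the condition of Theorem 3(a). A finite refinement suffices if and only if every mechanism satisfies the condition of Theorem 3(b), with one distribution $m_v$ for each variable $v$.*

**Proof:** Represent each mechanism by Theorem 1, or by Theorem 2 or 3 where appropriate, using independent errors. The refinements in Theorems 1(c) and 3(a) depend only on the variable.

For Theorem 3(b), use the same $q$ for all mechanisms and let $N_0$ be a common denominator for all their polytopes. Let $\ell$ be a common multiple of the numbers $k-1$. For a mechanism with $k$ variables, take $N=N_0^{\ell/(k-1)}$. Each of the $q$ states of a variable is then split into $N_0^\ell$ states by every mechanism, so these refinements can be identified.

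Fix a context and list its mechanisms as in Definition 4. Each equation has exactly one solution for the variable it determines, so the system has exactly one solution. The error of an equation is independent of the exogenous variables and of those determined earlier. The new variable, read through $\rho$ if refined, therefore has the prescribed kernel as its conditional distribution given all of them. By induction, the joint distribution is that of the BBN.

For (b), use Theorem 1(b). For each mechanism and direction, let $\pi_i$ be a mixture, with positive weights, of the distributions of its input in those of the given networks that use this direction. If there are none, choose $\pi_i$ arbitrarily. The exceptional inputs have probability zero at each step of the same induction.

For necessity in (a) and (c), select one mechanism and fix all variables except one of its own at arbitrary constants. This is a context. A model that represents all contexts must therefore represent the kernels of each mechanism, and Theorems 2 and 3 apply. The distribution $m_v$ obtained in the proof of Theorem 3 depends only on the refinement of $v$. □

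The representability theorem of Druzdzel and Simon follows by keeping only the original context. To recover equations in the original discrete variables, fix one refined state over each parent state and apply $\rho$ to the solution for the child.

## 4 CONCLUSION

In the mechanism-based view of causality, an equation acquires its direction from its context. We have shown that BBNs can be represented by equations of this kind. Each is solvable for all its variables, and one system serves in every acyclic context.

The results also show what a network says about interventions that reverse a mechanism. Reversibility alone leaves the reversed densities arbitrary. Nonsingularity determines their supports and nothing more. Preservation of measure determines them almost everywhere. A prediction about such an intervention therefore needs either an assumption like the last one or observations of the reversed mechanism.

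Our equations are Borel, and we make no claim that they can be continuous or smooth. We also do not treat contexts with feedback, in which several equations must be solved together.
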